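# How Precisely Must Scores Be Reported to Compare Calibrated Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration error and accuracy cannot separate an informative classifier from a trivial one. Chidambaram and Ge therefore recommend reporting a Bregman divergence as well, and displaying it in a calibration-sharpness diagram. We determine how much such a report can guarantee when it is extended to many divergences.

Fix the number of classes $k\ge2$. Consider two fully calibrated models whose population losses agree to relative precision $\tau$ on each of $N$ divergences chosen in advance. We show that, whatever the list, the models can differ by order $(\tau/\log 2N)^{2/k}$ on some $[0,1]$-valued proper loss. Conversely, an explicit list of size polynomial in $1/\tau$ limits the difference on all such losses to order $\tau^{2/k}$. Thus, up to a logarithm, a polynomial-size report certifies agreement within $\epsilon$ precisely when its precision is $\epsilon^{k/2}$. For $k\ge3$, comparing calibration-sharpness diagrams to precision $\tau$ at each confidence level changes the exponent in both bounds to $2/(k-1)$.

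## 1 Introduction

A probabilistic classifier is usually evaluated by one party and used by many others. The evaluator publishes a few metrics, and each user then acts on the predictions under a loss of their own. A comparison of two models is useful to the extent that it carries over to these unreported losses.

Chidambaram and Ge (2025) showed that calibration error and accuracy fail this test. Replacing every confidence by the model's accuracy preserves its predicted classes and makes it confidence calibrated, while discarding all the information in its confidences. Their remedy is to report a Bregman divergence, such as Brier score or negative log-likelihood (NLL), and to plot its sharpness component against confidence. They also observe that the metrics reported in practice are never exhaustive.

With two classes, an exhaustive report is available. Every proper loss is a mixture of elementary threshold losses (Schervish, 1989), and a Murphy diagram displays all of these (Ehm et al., 2016). With more classes this mixture representation fails. We therefore ask:

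- If two calibrated models agree on a long list of divergences, how far apart can they be on a loss outside the list?
- How much does it help to report a calibration-sharpness diagram for each divergence in place of a single number?

### 1.1 Summary of Main Contributions and Takeaways

Our theorems concern fully calibrated models and population losses. Constants depend on $k$, and the unreported loss takes values in $[0,1]$.

1. For any $N$ Bregman divergences, we construct two models that agree on all of them to relative precision $\tau$ but differ by $\Omega((\tau/\log 2N)^{2/k})$ on another. For $k\ge3$, the models predict the same class with the same confidence on every input (Theorem 4.1(b)).
2. We show that the exponent $2/k$ is attained by a list of at most $(2/\tau)^k$ smoothed two-action losses (Theorem 4.1(a)).
3. For $k\ge3$, we show that the optimal exponent for calibration-sharpness diagrams, compared at each confidence level, is $2/(k-1)$ (Theorem 4.6).

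The main takeaway is that **a polynomial-size table of scores needs about $k/2$ digits for each digit that it certifies about other losses**, and that **conditioning on confidence is worth exactly one class**.

### 1.2 Related Work

**Complete families of scores.** In two or more dimensions, the extremal convex functions are dense among all convex functions (Johansen, 1974; Bronshtein, 1978). Kleinberg et al. (2023) show that proper losses on four or more classes have no finite-parameter generating family. These results concern exact representations by nonnegative mixtures. A reader of a table can also subtract entries and tolerate error, and our lower bound allows both.

**Approximate bases.** Gopalan et al. (2024) bound the dimension needed to approximate univariate convex functions. Okoroafor et al. (2025) use an approximate basis for binary proper losses in omniprediction, and Hu et al. (2026) point out that its natural multi-class extension fails. Our question is how much any polynomial-size family must amplify errors in its reported values.

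**Two-action losses.** The exact values of all two-action losses determine the law of a calibrated prediction, given its mean. This is the uniqueness theorem for lift zonoids (Koshevoy and Mosler, 1998). The best quantitative version known to us follows from approximating Lipschitz functions by shallow ReLU networks of bounded weight (Bach, 2017; Yang and Zhou, 2024), and has exponent $2/(k+2)$. We improve this to $2/k$ and show that no polynomial-size list of divergences has a better exponent.

**Techniques.** Our upper bound uses the Radon representation of ReLU networks (Ongie et al., 2020), Macbeath regions (Ewald et al., 1970), and partitions of unity for slowly varying metrics (Hörmander, 1983, §1.4). The idea of counting Macbeath regions through their polars is taken from Arya et al. (2022). Our lower bound starts from the independent caps of Dudley (1974) and Bronshtein (1976). We randomize the caps at every scale, in the spirit of the random fractal measures of Shmerkin and Suomala (2018).

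## 2 Preliminaries

**Notation.** We write $\Delta^{k-1}$ for the probability simplex, $e_y$ for its vertices, $\mathbf 1$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. Positive and negative parts $a_\pm$ are taken coordinatewise. For a signed measure $\lambda$, we write $\lambda(f)=\int f\,d\lambda$, and $\|\lambda\|$ is its total variation. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line.

**Calibration.** Let $(X,Y)$ be an input and a label in $[k]$. A predictor $g$ with values in $\Delta^{k-1}$ is *calibrated* if $\mathbb E[e_Y\mid g(X)]=g(X)$. Its confidence is $h(X)=\max_y g^y(X)$. All calibrated predictors on a given distribution have the same mean.

**Bregman divergences.** A *generator* is a continuous, strictly convex function $\phi$ on $\Delta^{k-1}$ that is $C^1$ on the relative interior. Its divergence, loss and entropy are
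$$d_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle,$$
$$L_\phi(g)=\mathbb E\,d_\phi(e_Y,g(X)),\qquad H_\phi(x)=\sum_y x_y\phi(e_y)-\phi(x).$$
The entropy is concave and nonnegative. For calibrated $g$,
$$L_\phi(g)=\mathbb E\,H_\phi(g(X)). \tag{2.1}$$
We use (2.1) as the definition if $g$ takes boundary values where $\nabla\phi$ does not exist. This agrees with the usual convention for NLL.

A generator $\psi$ is *bounded* if it is $C^1$ on the closed simplex and $d_\psi(e_y,x)\le1$ for all $x,y$. In that case $H_\psi$ belongs to the class $\mathcal H_k$ of functions
$$H(x)=\min_{w\in W}\langle w,x\rangle,\qquad W\subseteq[0,1]^k\text{ compact and nonempty}.$$
Indeed, take $W$ to be the set of loss vectors $(d_\psi(e_y,x'))_y$ for $x'\in\Delta^{k-1}$. We call the elements of $W$ *actions*.

**Calibration-sharpness diagrams.** The diagram of Chidambaram and Ge shows the distribution of confidences, the calibration curve, and a band given by the pointwise sharpness gap. For calibrated $g$, the curve is the diagonal and the gap is
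$$\rho^g_\phi(p)=\mathbb E[d_\phi(e_Y,g(X))\mid h(X)=p]=\mathbb E[H_\phi(g(X))\mid h(X)=p]. \tag{2.2}$$
We use one-hot labels, as their estimator does. Their formal definition uses the conditional law of $Y$ given $X$. The two coincide in our lower bounds, where $Y$ is a function of $X$.

**Precision.** Two numbers $A,B\ge0$ *agree to precision* $\tau$ if $|A-B|\le\tau\max(A,B)$. This does not depend on how a divergence is scaled.

## 3 Pitfalls in Score Reporting

A single diagram can hide a substantial difference. Consider calibrated predictors on three classes with outputs $(2/3,\,t/3,\,(1-t)/3)$. For the first, $t$ is uniform on $\{1/4,3/4\}$. For the second, $t$ equals $0,1/2,1$ with probabilities $1/8,3/4,1/8$. Both can be realized on one distribution (Lemma A.1).

The two laws of $t$ have equal means and variances, so the Brier diagrams are identical. Now suppose a user must choose class 2 or class 3, and pays 1 if the other of these two occurs. The Bayes risk is $\min(x_2,x_3)$, which averages $1/12$ under the first model and $1/8$ under the second.

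A natural response is to report all tasks with two actions. For $a\in[-1,1]^k$, define
$$E_a(x)=\min\{\langle a_+,x\rangle,\langle a_-,x\rangle\}=\langle a_+,x\rangle-\langle a,x\rangle_+ . \tag{3.1}$$
For $\tau\in(0,1]$, take an $\ell_\infty$ $\tau$-net of $[-1,1]^k$ with at most $(2/\tau)^k$ points. For each $a$ in the net, choose a bounded generator $\phi_a$ with $\|\phi_a+E_a/4\|_\infty\le\tau$, using the formula in Lemma A.2. We call this list $\Phi_\tau$. The next section determines what it guarantees and whether another list can do better.

## 4 Main Theoretical Results

### 4.1 Tables of Bregman Divergences

Two calibrated predictors on a common distribution have *$\tau$-matching tables* for a list $\Phi$ if $L_\phi(g_1)$ and $L_\phi(g_2)$ agree to precision $\tau$ for every $\phi\in\Phi$.

**Theorem 4.1.** *Let $k\ge2$ and $\tau\in(0,1]$.*

*(a) If calibrated predictors $g_1,g_2$ have $\tau$-matching tables for $\Phi_\tau$, then every bounded generator $\psi$ satisfies*
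$$|L_\psi(g_1)-L_\psi(g_2)|\le C\tau^{2/k}.$$

*(b) For every list $\Phi$ of $N\ge1$ generators, there are calibrated predictors $g_1,g_2$ with $\tau$-matching tables for $\Phi$ and a bounded generator $\psi$ such that*
$$|L_\psi(g_1)-L_\psi(g_2)|\ge c\left(\frac{\tau}{\log 2N}\right)^{2/k}.$$
*If $k\ge3$, the two predictors have the same predicted class and confidence on every input.*

Precision $c\epsilon^{k/2}$ thus certifies agreement within $\epsilon$ using polynomially many divergences. At precision $\epsilon^\gamma$ with $0<\gamma<k/2$, any list that does so has at least $\frac12\exp(c\epsilon^{\gamma-k/2})$ members.

By (2.1), both parts reduce to statements about measures on the simplex. The first is a stability estimate.

**Proposition 4.2.** *Let $k\ge2$ and $\tau\in(0,1]$. Let $\lambda$ be a signed measure on $\Delta^{k-1}$ with $\|\lambda\|\le1$ and $|\lambda(\langle a,\cdot\rangle_+)|\le\tau$ for all $a\in[-1,1]^k$. Then $|\lambda(H)|\le C\tau^{2/k}$ for all $H\in\mathcal H_k$.*

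The proof splits $H$ into smooth bumps whose shapes follow its curvature. Thin bumps are expensive to express through two-action losses, but concavity limits how many of them there can be.

**Proposition 4.3.** *Let $k\ge2$ and $\tau\in(0,1]$, and let $H_1,\dots,H_N$ be nonnegative continuous concave functions on $\Delta^{k-1}$. There are probability measures $\mu_1,\mu_2$ on $\{x\in\Delta^{k-1}:\min_y x_y\ge0.3/k\}$ with equal means such that:*

1. *$\mu_1(H_i)$ and $\mu_2(H_i)$ agree to precision $\tau$ for every $i$.*
2. *$|\mu_1(H)-\mu_2(H)|\ge c(\tau/\log 2N)^{2/k}$ for some $H\in\mathcal H_k$ with finitely many actions.*
3. *If $k\ge3$, then $x_1>1/2$ on both supports, $x_1$ has the same law under both measures, and the conditional means given $x_1$ coincide.*

The two measures differ only in how they spread mass across many small patches of a convex surface. A loss tailored to the surface detects a constant fraction of the patches. We choose the surface at random so that any fixed loss detects only the equivalent of $O(1)$ patches, with an exponential tail. Proofs for this subsection are in Appendix B.

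**Remark 4.4.** Continuous families do not improve the exponent. Suppose $\theta\mapsto H_{\phi_\theta}$ is Lipschitz in the uniform norm on a finite-dimensional cube, and each entropy equals 1 at the uniform distribution. By concavity, all losses in Proposition 4.3 are then at least $0.3$. Apply the proposition with precision $\tau/2$ to a grid whose mesh is a small multiple of $\tau$. The resulting models agree to precision $\tau$ on the whole family and differ by order $(\tau/\log(2/\tau))^{2/k}$ on another loss. The constant now also depends on the dimension and Lipschitz constant of the family.

### 4.2 Calibration-Sharpness Diagrams

Conditioning on confidence restricts predictions to $\Sigma_p=\{x\in\Delta^{k-1}:\max_y x_y=p\}$. This set has one dimension fewer than the simplex. However, it consists of $k$ flat pieces, and the diagram pools them. An inclusion-exclusion identity shows that the pooling does not affect the exponent.

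**Proposition 4.5.** *Let $k\ge3$, $p\in[1/k,1]$ and $\tau\in(0,1]$. Let $\lambda$ be a signed measure on $\Sigma_p$ with $\|\lambda\|\le1$ and $|\lambda(E_a)|\le\tau$ for all $a\in[-1,1]^k$. Then $|\lambda(H_\psi)|\le C\tau^{2/(k-1)}$ for every bounded generator $\psi$.*

Two calibrated predictors on a common distribution have *$\tau$-matching diagrams* for $\Phi$ if their confidences have the same law and, for each $\phi\in\Phi$, the gaps $\rho_\phi^{g_1}(p)$ and $\rho_\phi^{g_2}(p)$ agree to precision $\tau$ for almost every $p$ under that law.

**Theorem 4.6.** *Let $k\ge3$ and $\tau\in(0,1]$.*

*(a) If calibrated predictors $g_1,g_2$ have $\tau$-matching diagrams for $\Phi_\tau$, then every bounded generator $\psi$ satisfies*
$$|L_\psi(g_1)-L_\psi(g_2)|\le C\tau^{2/(k-1)}.$$

*(b) For every list $\Phi$ of $N\ge1$ generators, there are calibrated predictors $g_1,g_2$ with $\tau$-matching diagrams for $\Phi$ and a bounded generator $\psi$ such that*
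$$|L_\psi(g_1)-L_\psi(g_2)|\ge c\left(\frac{\tau}{\log 2N}\right)^{2/(k-1)}.$$

The proofs are in Appendix C. The contrast with tables is clearest for three classes. At precision $c\epsilon$, a list of $O(\epsilon^{-3})$ diagrams certifies agreement within $\epsilon$ on every bounded loss. A table at the same precision needs $\exp(\Omega(\epsilon^{-1/2}))$ entries. This compares equal reporting precisions, and does not account for the extra data needed to estimate a conditional loss.

## 5 Conclusion

We have found the optimal exponents with which polynomial-size reports on calibrated models control unreported bounded losses: $2/k$ for tables and $2/(k-1)$ for calibration-sharpness diagrams. Smoothed two-action losses attain both.

A logarithmic factor remains between our upper and lower bounds, and we have not optimized the size of $\Phi_\tau$ or the dependence of the constants on $k$. The lower bounds are worst-case statements. They leave open how large the discrepancies are for trained networks.

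## A Background Results

The first two lemmas are standard.

**Lemma A.1.** *Probability measures $\mu_1,\mu_2$ on $\Delta^{k-1}$ with a common mean $\bar x$ are the laws of two calibrated predictors on one distribution, in which $Y$ is a function of $X$. Under condition 3 of Proposition 4.3, the predictors can be chosen to have equal first coordinates.*

*Proof.* Draw $Y\sim\bar x$. Given $Y=y$, draw $P_1,P_2$ independently with laws $x_y\mu_i(dx)/\bar x_y$. Set $X=(P_1,P_2,Y)$ and $g_i(X)=P_i$. Then $\mathbb P(Y=y,P_i\in dx)=x_y\mu_i(dx)$, as required. For the second claim, draw the common first coordinate and then apply this construction to the conditional laws. ∎

**Lemma A.2.** *If $H\in\mathcal H_k$ has finitely many actions, then $-H/4$ is a uniform limit of bounded generators.*

*Proof.* For $\beta\ge1$, let
$$\psi_\beta(x)=\frac1{4\beta}\log\sum_{w\in W}e^{-\beta\langle w,x\rangle}+\frac{|x|^2}{4\beta}.$$
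This function is smooth and strictly convex, and it converges uniformly to $-H/4$ as $\beta\to\infty$. The first summand has gradient in $[-1/4,0]^k$, so its divergence is at most $\frac14\|e_y-x\|_1\le\frac12$. The divergence of the second is $|e_y-x|^2/(4\beta)\le\frac12$. ∎

**Lemma A.3.** *Let $\mu_1,\mu_2$ be probability measures such that $\mu_1(H_\phi)$ and $\mu_2(H_\phi)$ agree to precision $\tau$ for all $\phi\in\Phi_\tau$. Then $|(\mu_1-\mu_2)(E_a)|\le22\tau$ for all $a\in[-1,1]^k$.*

*Proof.* Let $a$ be in the net. Since $H_{\phi_a}\le1$, its two integrals differ by at most $\tau$. Since $E_a$ vanishes at the vertices, $\|H_{\phi_a}-E_a/4\|_\infty\le2\tau$. This gives the bound $20\tau$ on the net. For other $a$, use $\|E_a-E_{a'}\|_\infty\le\|a-a'\|_\infty$. ∎

## B Proofs for Section 4.1

### B.1 Proof of Proposition 4.2

Put $d=k-1$. Dropping the last coordinate identifies the simplex with a subset $\Omega$ of the closed unit ball $\mathbb B\subset\mathbb R^d$. The hypothesis says that $|\lambda(\ell_+)|\le\tau\max_\Omega|\ell|$ for every affine function $\ell$.

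**Step 1: ridge functions and bumps.** Let $\ell$ be affine with $\ell(\Omega)=[s_0,s_1]$, so that $s_1-s_0\le2|\nabla\ell|$. On $\Omega$, Taylor's formula reads
$$f(\ell)=f(s_0)+f'(s_0)(\ell-s_0)_++\int_{s_0}^{s_1}f''(s)(\ell-s)_+\,ds .$$
Therefore
$$|\lambda(f\circ\ell)|\le\tau|f(s_0)|+2\tau|\nabla\ell|\Big(|f'(s_0)|+\int_{s_0}^{s_1}|f''|\Big). \tag{B.1}$$
This remains valid when $f''$ is a finite measure. It settles $k=2$, where $H$ is a concave 1-Lipschitz function of one variable. From now on $d\ge2$.

Let $u$ be smooth and supported in $\mathbb B$, and let $A$ be a matrix with operator norm $\|A\|\ge1$. We claim that, for every $x_0$,
$$\big|\lambda\big(u(A(\cdot-x_0))\big)\big|\le C\tau\|A\|\,\|u\|_{C^{d+3}}. \tag{B.2}$$
Normalize $\|u\|_{C^{d+3}}=1$, so that $|\hat u(\xi)|+|\nabla\hat u(\xi)|\le C(1+|\xi|)^{-d-3}$. Fourier inversion in polar coordinates gives
$$u(v)=(2\pi)^{-d}\int_{S^{d-1}}f_\omega(\langle\omega,v\rangle)\,d\omega,\qquad f_\omega(s)=\int_0^\infty\hat u(r\omega)\,r^{d-1}e^{irs}\,dr .$$
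Both $f_\omega$ and $f_\omega'$ are bounded by $C$. The function $r\mapsto r_+^{d+1}\hat u(r\omega)$ and its derivative have $L^2$ norm at most $C$. By Plancherel's theorem, so does $(1+|s|)f_\omega''(s)$, and Cauchy–Schwarz gives $\|f_\omega''\|_1\le C$. Applying (B.1) for each $\omega$ proves (B.2).

**Step 2: local shapes.** Extend $H$ to $\mathbb R^d$ by its defining minimum, and put $F(x)=|x|^2-H(x)$. For $t\in(0,1]$, define the symmetric convex body
$$K_t(x)=\{v:F(x+v)+F(x-v)-2F(x)\le t\}.$$
Since $H$ is concave and $C$-Lipschitz, $ct\mathbb B\subseteq K_t(x)\subseteq\sqrt t\,\mathbb B$. Convexity gives $K_t(x)\subseteq K_{2t}(x)\subseteq2K_t(x)$. If $\ell_x$ is a supporting affine function of $F$ at $x$, then
$$0\le F-\ell_x\le t\quad\text{on }x+K_t(x). \tag{B.3}$$

If $y\in x+K_t(x)/2$, then (B.3) gives $K_t(x)/2\subseteq K_{2t}(y)$, and hence $K_t(x)\subseteq4K_t(y)$. If moreover $y\in x+K_t(x)/8$, then $x\in y+K_t(y)/2$, so also $K_t(y)\subseteq4K_t(x)$. Passing through a common point, we obtain for $t'/t\in\{1/2,1,2\}$:
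$$\big(x+\tfrac18K_t(x)\big)\cap\big(x'+\tfrac18K_{t'}(x')\big)\ne\emptyset\ \Longrightarrow\ K_{t'}(x')\subseteq32K_t(x). \tag{B.4}$$

Let $\gamma=1/(528\sqrt d)$. At each dyadic scale $t\le1$, choose a maximal family of points $x_i\in\Omega$ for which the sets $x_i+\gamma K_i$ are disjoint, where $K_i=K_t(x_i)$. The family is finite, and by (B.4) the sets $x_i+33\gamma K_i$ cover $\Omega$. By John's theorem, there are matrices $A_i$ with $\mathbb B\subseteq A_iK_i\subseteq\sqrt d\,\mathbb B$. Every singular value of $A_i$ is at least $t^{-1/2}$.

**Step 3: counting.** We show that, at scale $t$,
$$\sum_i\|A_i\|\le Ct^{-(d+1)/2}. \tag{B.5}$$
Let $\|\cdot\|_i$ be the norm with unit ball $K_i$, and let $K_i^\circ$ be the polar body. Define
$$P_i=\{p:F(y)\ge F(x_i)-t+\langle p,y-x_i\rangle\text{ for all }y\in\mathbb R^d\}.$$
This set is compact and convex. Taking $|y-x_i|=1$ shows that $P_i\subseteq C\mathbb B$.

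Fix $v\in\partial K_i$ and put $f(s)=F(x_i+sv)-F(x_i)$, so that $f(1)+f(-1)=t$. By convexity, $f(s)\ge sf(1)$ outside $[0,1]$, and $f(s)\ge-sf(-1)\ge sf(1)-t$ on $[0,1]$. Thus $sf(1)-t$ is an affine minorant of $f$. Extending it by Hahn–Banach gives $p\in P_i$ with $\langle p,v\rangle=f(1)$. Likewise, some $p'\in P_i$ has $\langle p',-v\rangle=f(-1)$.

It follows that $\langle p-p',v\rangle=t$, and so $P_i-P_i\supseteq tK_i^\circ$. The centroid $p_i$ of $P_i$ satisfies the classical inclusion $P_i-P_i\subseteq(d+1)(P_i-p_i)$. Set $\alpha=1/(2d+2)$ and $Z_i=p_i+\alpha tK_i^\circ$. For $p\in Z_i$ we have $p+\alpha tK_i^\circ\subseteq P_i$. Hence $G=F-\langle p,\cdot\rangle$ satisfies
$$G(y)\ge G(x_i)-t+\alpha t\|y-x_i\|_i\quad\text{for all }y. \tag{B.6}$$

Suppose $p\in Z_i\cap Z_j$. Then $G(x_j)\le\inf G+t$, so for $v\in K_j$,
$$G(x_j+v)\le2G(x_j)+t-\inf G\le G(x_i)+3t .$$
By (B.6), $x_j+K_j\subseteq x_i+(4/\alpha)K_i$. The same holds with $i$ and $j$ exchanged, so $K_i$ and $K_j$ have comparable volumes. Since the sets $x_j+\gamma K_j$ are disjoint, each $p$ lies in at most $C$ of the sets $Z_j$. Therefore $\sum_i\operatorname{vol}Z_i\le C$.

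Finally, $K_i^\circ\supseteq A_i^\top\mathbb B/\sqrt d$, so
$$\operatorname{vol}Z_i\ge ct^d|\det A_i|\ge ct^{(d+1)/2}\|A_i\|.$$
This proves (B.5).

**Step 4: summing over scales.** Fix a smooth function $\beta:\mathbb R^d\to[0,1]$ supported in $\mathbb B$ and equal to 1 on $\mathbb B/2$. At scale $t$, put
$$\beta_i(x)=\beta(8A_i(x-x_i)),\qquad\chi_i=\beta_i\prod_{j<i}(1-\beta_j),\qquad F_t=\sum_i\chi_i\ell_{x_i}.$$
The function $\beta_i$ is supported in $x_i+K_i/8$ and equals 1 on $x_i+33\gamma K_i$. Thus $\sum_i\chi_i=1$ on $\Omega$, and (B.3) gives $0\le F-F_t\le t$ there.

Let $t\le1/2$, and mark objects at scale $2t$ with primes. On $\Omega$,
$$F_t-F_{2t}=\sum_{i,j}\chi_i\chi_j'\,(\ell_{x_i}-\ell_{x_j'}).$$
By (B.4) and a volume comparison, the support of $\beta_i$ meets the supports of at most $C$ bumps at these two scales. Each of those bumps has $C^{d+3}$ norm at most $C$ in the coordinates $v=A_i(x-x_i)$.

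If $y$ lies in the supports of both $\beta_i$ and $\beta_j'$, then $y+K_i/64$ lies in both $x_i+K_i$ and $x_j'+K_j'$. By (B.3), $|\ell_{x_i}-\ell_{x_j'}|\le2t$ on this set. This affine function therefore has coefficients of size at most $Ct$ in the coordinates $v$.

We can now apply (B.2) to each term and sum using (B.5):
$$|\lambda(F_t-F_{2t})|\le C\tau t\sum_i\|A_i\|\le C\tau t^{-(d-1)/2}.$$
Also, $|\lambda(F_1)|\le C\tau$ by (B.2) and (B.5), and $|\lambda(|\cdot|^2)|\le C\tau$ by (B.1). Since $d\ge2$, summing over dyadic scales gives
$$|\lambda(H)|\le t+C\tau t^{-(d-1)/2}.$$
Choose a dyadic $t\le1$ within a factor of two of $\tau^{2/(d+1)}=\tau^{2/k}$. ∎

### B.2 Proof of Proposition 4.3

Assume $k\ge3$ until the last paragraph. Put $m=k-2$, and use coordinates $(u,z)\in\mathbb R^m\times\mathbb R$. Let $b=2^{-n}$, where the integer $n\ge1$ is chosen at the end.

**Step 1: a random convex surface.** Define $D_0=0$ and $D_j=b2^j\sum_{i\le j}i^{-2}$. Then $D_j=2D_{j-1}+b2^j/j^2$ and $D_j\le b2^{j+1}$.

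A *leaf* is a sequence $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_j\in\{0,1\}^m$, so there are $b^{-m}$ leaves. Its centre is $u_\xi=\sum_j(D_j-D_{j-1})\xi_j$. Let $Q_\xi$ be the ball of radius $b/4$ about $u_\xi$.

A *node of height $j$* is the set of leaves with given values of $\xi_{j+1},\dots,\xi_n$. If the smallest node containing two distinct leaves $\xi,\xi'$ has height $j$, then
$$\tfrac89b\le b2^j/j^2\le\|u_\xi-u_{\xi'}\|_\infty\le b2^{j+1}. \tag{B.7}$$

For each node $v$ of height $j\ge1$, let $u_v$ be the centre of one of its leaves. Independently for each $v$, draw $(c_v,a_v)$ uniformly from $[-1,1]^{1+m}$, and set
$$\eta_v(u)=\theta j^{-4}\big(b^24^jc_v+b2^j\langle a_v,u-u_v\rangle\big).$$
Here $\theta\in(0,1]$ is a small constant depending only on $k$. Attach to each leaf the affine function
$$\ell_\xi=T_\xi+\sum_{v\ni\xi}\eta_v,\qquad T_\xi(u)=|u|^2-|u-u_\xi|^2 .$$
Its coefficients are bounded by $C$. We claim that, for every outcome,
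$$\ell_\xi-\ell_{\xi'}\ge b^2/8\quad\text{on }Q_\xi,\text{ whenever }\xi'\ne\xi. \tag{B.8}$$

Take $j$ as in (B.7) and $u\in Q_\xi$. Then $|u-u_\xi|\le\frac9{32}|u_\xi-u_{\xi'}|$, which gives
$$T_\xi(u)-T_{\xi'}(u)\ge\tfrac13|u_\xi-u_{\xi'}|^2\ge\tfrac13b^24^j/j^4 .$$
The perturbations at heights $j$ and above cancel. An ancestor $v$ of either leaf at height $i<j$ has $\|u-u_v\|_\infty\le3b2^j$, so $|\eta_v(u)|\le4m\theta b^22^{j+i}/i^4$. These terms sum to at most $C\theta b^24^j/j^4$. Choose $\theta$ with $C\theta\le1/6$. Then (B.8) follows from $\frac16(\frac89)^2>\frac18$.

**Step 2: the response of one patch.** Put $q=m+1$ and $s=b^2/(8q)$. Let $\delta f(u,z)=f(u,z+s)-2f(u,z)+f(u,z-s)$, and define
$$\Gamma f(u,z)=(-\delta)^{q-1}\delta f(u,z)=\sum_{r=-q}^q(-1)^{r+1}\binom{2q}{q+r}f(u,z+rs).$$
Call $f$ *admissible* if it is continuous and each $f(u,\cdot)$ is convex and 1-Lipschitz on $\mathbb R$. For admissible $f$ and affine $\ell(u)=a_0+\langle a,u\rangle$, put
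$$\kappa_\xi(\ell)=\frac1{s\operatorname{vol}Q_\xi}\int_{Q_\xi}\Gamma f(u,\ell(u))\,du .$$
Give the space of affine functions the measure $d\ell=da_0\,da$. We claim that
$$|\kappa_\xi|\le C,\qquad\int\kappa_\xi(\ell)^2\,d\ell\le Cb^{m+2}. \tag{B.9}$$

The function $\delta f(u,\cdot)$ is the convolution of $(s-|z|)_+$ with the measure $\partial_z^2f(u,\cdot)$, whose mass is at most 2. Hence $G=\Gamma f/s$ is bounded by $C$, which proves the first bound. Moreover, $G$ is integrable in $z$, and its Fourier transform in $z$ satisfies
$$|\hat G(u,\zeta)|\le Cs^{-1}\zeta^{-2}\sin^{2q}(s\zeta/2).$$
The Fourier transform of $\kappa_\xi$ in $a_0$ is the average of $e^{i\zeta\langle a,u\rangle}\hat G(u,\zeta)$ over $Q_\xi$. Applying Plancherel's theorem in $a_0$ and then in $a$ gives
$$\int\kappa_\xi^2\,d\ell=\frac{(2\pi)^{m-1}}{(\operatorname{vol}Q_\xi)^2}\int_{\mathbb R}|\zeta|^{-m}\int_{Q_\xi}|\hat G|^2\,du\,d\zeta\le\frac C{b^ms^2}\int_{\mathbb R}\frac{\sin^{4q}(s\zeta/2)}{|\zeta|^{m+4}}\,d\zeta .$$
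The last integral converges because $4q\ge m+4$, and by scaling it equals $Cs^{m+3}$. Since $s=b^2/(8q)$, this proves (B.9).

**Step 3: the response of all patches.** We show that there is $\gamma>0$, depending only on $k$, such that every admissible $f$ satisfies
$$\mathbb E\exp\Big(\gamma\sum_\xi\kappa_\xi(\ell_\xi)^2\Big)\le2. \tag{B.10}$$
Define nonnegative functions on the space of affine functions, starting from the leaves:
$$U_\xi(\ell)=e^{\gamma\kappa_\xi(T_\xi+\ell)^2}-1,\qquad V_v=\prod_{v'\text{ child of }v}(1+U_{v'})-1,\qquad U_v(\ell)=\mathbb E\,V_v(\ell+\eta_v).$$
By independence, the left side of (B.10) equals $1+U_{\rm root}(0)$.

Let $\alpha_j$ and $\beta_j$ be the largest supremum norm and the largest $L^1(d\ell)$ norm of $U_v$ at height $j$. For small $\gamma$, (B.9) gives $\alpha_0\le C\gamma$ and $\beta_0\le C\gamma b^{m+2}$.

A node $v$ of height $j\ge1$ has $2^m$ children, so $V_v\le\exp(2^m\alpha_{j-1})\sum_{v'}U_{v'}$. Averaging over $\eta_v$ preserves the $L^1$ norm. The density of $\eta_v$ with respect to $d\ell$ is at most $Cj^{4(m+1)}(b2^j)^{-m-2}$, since moving the base point of an affine function from $u_v$ to $0$ has Jacobian 1. Consequently,
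$$\beta_j\le2^m\exp(2^m\alpha_{j-1})\,\beta_{j-1},\qquad\alpha_j\le Cj^{4(m+1)}(b2^j)^{-m-2}\beta_j .$$

Suppose that $2^m\sum_{i<j}\alpha_i\le1$. Then $\beta_j\le e\,2^{mj}\beta_0$, and so
$$\alpha_j\le C\gamma\,j^{4(m+1)}4^{-j}.$$
These bounds are summable and do not depend on $n$. For small enough $\gamma$, the supposition therefore holds at every height by induction. In particular $\alpha_n\le1$, which proves (B.10).

Now draw uniform signs $\sigma_\xi$, independently of each other and of the surface, and set $Z_f=\sum_\xi\sigma_\xi\kappa_\xi(\ell_\xi)$. The inequality $\cosh t\le e^{t^2/2}$ and (B.10) give $\mathbb E\exp(\pm\sqrt{2\gamma}\,Z_f)\le2$. Hence
$$\mathbb P\big(|Z_f|>\log(8N)/\sqrt{2\gamma}\big)\le\frac1{2N}.$$
For any $N$ admissible functions $f_i$, there is thus an outcome with
$$\max_i|Z_{f_i}|\le C\log 2N. \tag{B.11}$$
Reversing all the signs if necessary, we may also assume that at least half of them are positive.

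**Step 4: embedding in the simplex.** Choose $R\ge1$, depending only on $k$, such that $\mathcal R=[-R,R]^{m+1}$ contains every possible point $(u,\ell_\xi(u)+rs)$ with $u\in Q_\xi$ and $|r|\le q$. Let
$$x^0=\Big(\tfrac23,\tfrac1{3(k-1)},\dots,\tfrac1{3(k-1)}\Big).$$
Fix an affine bijection $\iota$ from $\mathbb R^{m+1}$ to the affine hull of $\Delta^{k-1}$, depending only on $k$, with two properties. First, $0.9x^0\le\iota\le1.1x^0$ coordinatewise on $2\mathcal R$. Second, changing $z$ changes only coordinates 2 and 3.

If $x,x'\in\Delta^{k-1}$ and $x\ge tx'$ coordinatewise with $t\ge0$, then concavity and nonnegativity give $H_i(x)\ge tH_i(x')$. Therefore
$$0.9H_i(x^0)\le H_i\circ\iota\le1.1H_i(x^0)\quad\text{on }2\mathcal R. \tag{B.12}$$
We may discard any $H_i$ with $H_i(x^0)=0$. For the others, $f_i=-H_i\circ\iota/H_i(x^0)$ is convex, and by (B.12) it is 1-Lipschitz in $z$ on $\mathcal R$. The formula $\min_{|z'|\le R}\{f_i(u,z')+|z-z'|\}$ extends it admissibly from $\mathcal R$ to all $z$. Fix an outcome satisfying (B.11) for these functions, with at least half the signs positive.

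Let $S+q$ be binomial with parameters $(2q,1/2)$. Let $S_+$ and $S_-$ have the law of $S$ conditioned to be odd and even, respectively. Both have mean zero. Draw $\xi$ uniformly, and then $u$ uniformly in $Q_\xi$. With $S_\pm$ independent of these, let $\mu_1$ and $\mu_2$ be the laws of
$$\iota\big(u,\ell_\xi(u)+sS_{\sigma_\xi}\big)\qquad\text{and}\qquad\iota\big(u,\ell_\xi(u)+sS_{-\sigma_\xi}\big).$$
Given $(\xi,u)$, these points have the same mean and the same first coordinate, which is at least $0.6$. All their coordinates are at least $0.3/k$. This proves condition 3 and the claims about means and supports.

By the definition of $\Gamma$,
$$|(\mu_1-\mu_2)(H_i)|=H_i(x^0)\,2^{1-2q}sb^m|Z_{f_i}| .$$
By (B.11) and (B.12), the two integrals agree to precision $C_1b^k\log 2N$, where $C_1\ge2$ depends only on $k$. Choose the least $n$ for which this is at most $\tau$. Then $n\ge1$, condition 1 holds, and $b\ge c(\tau/\log 2N)^{1/k}$.

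**Step 5: the unreported loss.** Define
$$\Psi(u,z)=\max\Big\{0,\ \max_{\xi:\,\sigma_\xi=+1}\big(\ell_\xi(u)-z\big)\Big\}.$$
Let $u\in Q_\xi$ and $|r|\le q$. By (B.8) and $qs=b^2/8$, the value $\Psi(u,\ell_\xi(u)+rs)$ is $(-rs)_+$ if $\sigma_\xi=+1$, and $0$ otherwise. So $\Gamma\Psi(u,\ell_\xi(u))$ equals $s\binom{2q-2}{q-1}$ on positive leaves and $0$ on negative leaves. Hence
$$(\mu_1-\mu_2)(\Psi\circ\iota^{-1})\ge2^{-2q}s\ge cb^2 .$$
The function $\Psi\circ\iota^{-1}$ is a maximum of finitely many affine functions. On the simplex, these are bounded in absolute value by a constant $C_2$ depending only on $k$. Thus $H=(C_2-\Psi\circ\iota^{-1})/(2C_2)$ belongs to $\mathcal H_k$ and satisfies condition 2.

For $k=2$ there is no coordinate $u$. Take a single leaf with $\ell=0$, $\sigma=+1$ and $q=1$, and drop the second requirement on $\iota$. Then $|Z_f|\le2$ for every admissible $f$, and Steps 4 and 5 give conditions 1 and 2 as before. ∎

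### B.3 Proof of Theorem 4.1

For (a), let $\lambda$ be the difference of the laws of $g_1(X)$ and $g_2(X)$. It annihilates linear functions because the two means agree. By (2.1), (3.1) and Lemma A.3, Proposition 4.2 applies to $\lambda/22$.

For (b), apply Proposition 4.3 to the entropies of the listed generators, and realize the measures by Lemma A.1. Since the means agree, every bounded generator satisfies
$$L_\psi(g_1)-L_\psi(g_2)=-(\mu_1-\mu_2)(\psi).$$
By Lemma A.2, we can choose $\psi$ so close to $-H/4$ that this difference is at least $|(\mu_1-\mu_2)(H)|/8$ in absolute value. For $k\ge3$, both models predict class 1 with the same confidence. ∎

## C Proofs for Section 4.2

### C.1 Proof of Proposition 4.5

Write $H=H_\psi$. If $p=1$, then $H$ vanishes on $\Sigma_p$, so assume $p<1$.

**Step 1: linear functions.** We first reduce to the case
$$\|\lambda\|\le C,\qquad|\lambda(\langle a,\cdot\rangle_+)|\le C\tau\quad\text{for all }a\in[-1,1]^k. \tag{C.1}$$
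For $a=e_y-p\mathbf 1$, we have $E_a(x)=(1-p)x_y$ on $\Sigma_p$. Hence $|\lambda(x_y)|\le\min\{1,\tau/(1-p)\}$. If $p\le3/4$, this and (3.1) give (C.1).

If $p>3/4$, let $x^{(y)}\in\Sigma_p$ have $y$-th coordinate $p$ and all other coordinates equal. The symmetric matrix with these columns has eigenvalues at least $1/2$. So there are numbers $\beta_y$ with $|\beta_y|\le C\min\{1,\tau/(1-p)\}$ and $\sum_y\beta_yx^{(y)}=\int x\,d\lambda$.

Subtract from $\lambda$ a point mass $\beta_y$ at each $x^{(y)}$. The result annihilates linear functions. Each of the functions $E_a$ and $H$ has an action with zero loss on class $y$, so it is at most $1-p$ at $x^{(y)}$. The subtraction therefore changes their integrals by at most $C\tau$. It suffices to treat the new measure, which satisfies (C.1).

**Step 2: a homogeneous representation.** If $p=1/k$, then $\Sigma_p$ is a single point, and (C.1) with $a=\mathbf 1$ finishes the proof. Assume $p>1/k$.

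For $x\in\Sigma_p$, put $v=p\mathbf 1-x$. This vector is nonnegative, its coordinates sum to $kp-1$, and at least one of them is zero. Let $\bar w$ be the average coordinate of an action $w$, and let $H_0=\min_w\bar w\in[0,1]$. Then
$$\langle w,x\rangle=\bar w+\langle\bar w\mathbf 1-w,v\rangle,$$
and the last term is at most $kp-1$ in absolute value. Any action that is optimal somewhere on $\Sigma_p$ thus satisfies $0\le\bar w-H_0\le2(kp-1)$. For such actions, set
$$w^*=\Big(\bar w+\frac{\bar w-H_0}{kp-1}\Big)\mathbf 1-w\in[-1,3]^k .$$
Then $H(x)=H_0+H^*(v)$ on $\Sigma_p$, where $H^*(v)=\min_{w^*}\langle w^*,v\rangle$.

**Step 3: removing one class.** For $I\subseteq[k]$, let $v^I$ be $v$ with its coordinates in $I$ set to zero. If $v_y=0$, then in the sum $\sum_I(-1)^{|I|}H^*(v^I)$ the terms for $I$ and $I\cup\{y\}$ cancel whenever $y\notin I$. Hence, on $\Sigma_p$,
$$H(x)=H_0+\sum_{I\ne\emptyset}(-1)^{|I|+1}H^*(v^I). \tag{C.2}$$

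Fix a nonempty $I$ and some $y\in I$. Let $v'\in\mathbb R^{k-1}$ be $v$ with coordinate $y$ deleted. Then $H^*(v^I)=\tilde H(v')$, where $\tilde H$ is a minimum of linear forms with coefficients in $[-1,3]$. In particular, $(\tilde H+1)/4$ restricts to an element of $\mathcal H_{k-1}$.

Let $\tilde\lambda$ be the image of the measure $\|v'\|_1\,d\lambda$ under $x\mapsto v'/\|v'\|_1\in\Delta^{k-2}$. Then $\|\tilde\lambda\|\le C$. For $a\in[-1,1]^{k-1}$, the function $\langle a,v'\rangle$ agrees on the simplex with a linear form in $x$ whose coefficients are at most $k$ in absolute value. By homogeneity and (C.1), $|\tilde\lambda(\langle a,\cdot\rangle_+)|\le C\tau$. In particular $|\tilde\lambda(1)|\le C\tau$.

Proposition 4.2, applied with $k-1$ classes to $\tilde\lambda/C$, now gives
$$\Big|\int H^*(v^I)\,d\lambda\Big|=|\tilde\lambda(\tilde H)|\le C\tau^{2/(k-1)} .$$
The constant term in (C.2) contributes at most $C\tau$. Summing over $I$ completes the proof. ∎

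### C.2 Proof of Theorem 4.6

For (a), let $\lambda_p$ be the difference of the conditional laws of the two predictions given confidence $p$. By (2.2) and Lemma A.3, Proposition 4.5 applies to $\lambda_p/22$ for almost every $p$. Thus
$$|\rho_\psi^{g_1}(p)-\rho_\psi^{g_2}(p)|\le C\tau^{2/(k-1)}.$$
Integrating over the common law of the confidence proves (a).

For (b), apply Proposition 4.3 with $k-1$ classes to the functions $x'\mapsto H_\phi(2/3,\,x'/3)$ for $\phi\in\Phi$. Push the resulting measures forward under $x'\mapsto(2/3,\,x'/3)$, and realize them by Lemma A.1. Both predictors have constant confidence $2/3$. Their gaps at that level equal their total losses, so their diagrams are $\tau$-matching.

Extend each action $w$ of the separating function $H\in\mathcal H_{k-1}$ to $(0,w)$. This defines an element of $\mathcal H_k$ whose value at $(2/3,\,x'/3)$ is $H(x')/3$. Its integrals under the two measures differ by at least $c(\tau/\log 2N)^{2/(k-1)}$. Lemma A.2 supplies the bounded generator, as in Appendix B.3. ∎
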